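\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bbm,a4wide}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newcommand{\nbR}{\mathbb{R}}
\newcommand{\nbN}{\mathbb{N}}
\newcommand{\nbC}{\mathbb{C}}
\newcommand{\nbP}{\mathbb{P}}
\newcommand{\nbE}{\mathbb{E}}
\newcommand{\nbu}{\mathbbm{1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tZ}{\tilde{Z}}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\title{A short proof of the limit theorem for infinite server queues\\ with Markovian batches and deterministic interarrival times}
\author{Claude}
\date{Autonomous unpublished manuscript}

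\begin{document}
\maketitle

\begin{abstract}
We consider $k$ discounted infinite server queues fed by batches whose sizes form a finite ergodic Markov chain. For unit interarrival times and service times with finite means, Rabehasaina and Woo showed that the content of the queues and the state of the chain converge jointly in distribution along integer times, and that the moment generating function of the limit is an infinite matrix product. We give a short proof which needs neither the theory of infinite matrix products nor characteristic functions. The proof exhibits the limit, and shows that the assumption of finite means can be removed when the discount rate is positive. We also give a direct derivation of the first two matrix moments, in the limit for exponential service times and non-lattice renewal arrivals, and at finite times for Poisson arrivals. This corrects the position of a matrix factor in the earlier formulas.
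\end{abstract}

\section{Introduction}\label{sec:intro}

An infinite server queue with batch arrivals keeps track of the inputs that have occurred and whose random delays have not yet elapsed. When the inputs are claims and the delays are reporting lags, the same process describes the Incurred But Not Reported (IBNR) claims of an insurer, and it is natural to discount it. Masuyama and Takine \cite{MT02} obtained the transient generating function for batch Markovian arrival streams. For renewal arrivals and independent multivariate batches, Woo \cite{W16} computed the joint moments recursively, and Rabehasaina and Woo \cite{RW17} studied the limiting moments and distribution. A discrete time queue with batch Markovian arrivals is considered in \cite{LL25}.

The present paper concerns the model of Rabehasaina and Woo \cite{RW18}, in which successive batches form a finite ergodic Markov chain. We take as their main result the one that determines a limiting distribution, namely \cite[Theorem 17]{RW18} (numbers refer to the arXiv version). It assumes unit interarrival times and finite mean service times, and expresses the limiting moment generating function (mgf) as an infinite matrix product. The proof in \cite{RW18}, which is the only one we know, is analytic. A first summability estimate and a perturbation theorem of Artzrouni \cite{A86} give the convergence of the product. A second estimate and a second result of \cite{A86} give its continuity at the origin. L\'evy's continuity theorem then provides a limiting distribution.

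We argue in the opposite order. The limit can be written down in advance: it is the content of a system that has been running since time $-\infty$. The actual system is close to it in distribution, because old batches contribute little and recent ones have forgotten the initial state. The partial products are expectations, so their convergence then follows from a scalar second moment bound. No estimate on a perturbed matrix product is needed, whether quoted or reproved.

The ideas behind this argument are classical. Building a stationary queue from its infinite past goes back to Loynes \cite{L62}; see \cite{BD13} for a use of it in infinite server systems. Iksanov, Marynych and Meiners \cite{IMM17} identify limits in this way for independent inputs at non-lattice renewal epochs. Discarding old batches is an instance of the usual truncation argument for weak convergence \cite[Theorem 3.2]{B99}. Our contribution is to observe that these ideas give the whole of \cite[Theorem 17]{RW18}, including the existence of the product, in a few lines and under a weaker hypothesis.

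Section \ref{sec:model} recalls the model. The main theorem is stated and proved in Section \ref{sec:deterministic}. Section \ref{sec:moments}, which is independent of Section \ref{sec:deterministic}, treats the other results emphasized in \cite{RW18}, namely the first two moments when the service times or the interarrival times are exponential. Those formulas need a correction, which is explained there.

\section{Model description}\label{sec:model}

Batches arrive at the epochs $0<T_1<T_2<\cdots$ of a renewal process $\{N_t,\ t\ge0\}$ with $T_0=0$. The generic interarrival time is $\tau$, and $\cL^\tau(h)=\nbE(e^{-h\tau})$. The batch sizes $X_i=(X_{i1},\dots,X_{ik})$, $i\in\nbN$, form a Markov chain on $\cS\subset\{0,\dots,K\}^k$ with transition matrix $P$ and stationary distribution $\pi$, a row vector. The chain is ergodic, which we use only in the form
\begin{equation}\label{ergodic}
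P^n\longrightarrow\one\pi,\qquad n\to\infty,
\end{equation}
where $\one$ is the column vector of ones. The service times $L_{ij}\in[0,\infty)$ are independent random variables (rvs), with $L_{ij}$ distributed as $L_j$. Arrival times, batch sizes and service times are mutually independent. For a discount rate $\alpha\ge0$, the process $\tZ(t)=(\tZ_1(t),\dots,\tZ_k(t))$ of \cite{RW18} is
\begin{equation}\label{defZ}
\tZ_j(t):=\sum_{i=1}^{N_t}X_{ij}V_{ij}(t-T_i),\qquad
V_{ij}(r):=e^{-\alpha(L_{ij}-r)}\nbu_{[L_{ij}>r]}\in[0,1].
\end{equation}

{\bf Notation.} We write $\nbP_x,\nbE_x$ when $X_0=x$, and $\nbP_\pi,\nbE_\pi$ when the chain is stationary. For vectors, $|z|=\sum_j|z_j|$ and $\langle s,z\rangle=\sum_js_jz_j$. For matrices, $A'$ is the transpose and $\|A\|=\max_x\sum_y|A_{x,y}|$. The factors of a product are written from left to right in increasing order of the index. The exponential distribution with rate $\beta$ is $\cE(\beta)$. For $r,t\ge0$ and $s\in\nbC^k$ we set $w_j(r):=\nbE(V_{1j}(r))$ and, as in \cite{RW18},
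\begin{align*}
\tilde\pi(s,r)&:=\mathrm{diag}\Big[\nbE\Big(\exp\Big\{\sum_{j=1}^ks_jx_jV_{1j}(r)\Big\}\Big),\ x\in\cS\Big],
\qquad \tilde Q(s,r):=\tilde\pi(s,r)P',\\
\tilde\psi(s,t)&:=\Big[\nbE_x\Big(e^{\langle s,\tZ(t)\rangle}\nbu_{[X_{N_t}=y]}\Big)\Big]_{(x,y)\in\cS^2}.
\end{align*}

The proof of the main theorem uses two textbook facts \cite[Sections 2 and 3]{B99}. First, convergence in distribution may be checked on bounded Lipschitz functions. Second, if rvs converge in distribution and are bounded in $L^2$, then the limit is integrable and their expectations converge to its expectation.

\section{Limiting distribution for deterministic interarrival times}\label{sec:deterministic}

In this section $\tau=1$ and $t$ is an integer, so that $T_i=i$ and $N_t=t$. Under $\nbP_\pi$ we extend the stationary chain and the independent service times to all indices $i\in\mathbb{Z}$. The state at time $0$ of the system started at $-\infty$ is
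\begin{equation}\label{deflimit}
\cX_\infty:=X_0,\qquad \cZ_{\infty,j}:=\sum_{m=0}^\infty X_{-m,j}V_{-m,j}(m),\quad j=1,\dots,k.
\end{equation}

\begin{theorem}\label{main}
Let $\tau=1$ a.s. For all $s\in\nbC^k$ and $t\in\nbN$,
\begin{equation}\label{transient}
\tilde\psi(s,t)=\prod_{m=1}^t\tilde Q(s,t-m)'=\bigg[\prod_{m=0}^{t-1}\tilde Q(s,m)\bigg]'.
\end{equation}
Assume in addition that $\nbE(L_j)<\infty$ for all $j$, or that $\alpha>0$. Then $\cZ_\infty$ is a.s.\ finite and, under every $\nbP_x$, the pair $(\tZ(t),X_{N_t})$ converges in distribution to $(\cZ_\infty,\cX_\infty)$ as $t\to\infty$ in $\nbN$. Moreover, for all $s\in\nbC^k$ the infinite product below converges, and
\begin{equation}\label{limit}
\bigg[\prod_{m=0}^\infty\tilde Q(s,m)\bigg]'=\Big[\nbE_\pi\Big(e^{\langle s,\cZ_\infty\rangle}\nbu_{[\cX_\infty=y]}\Big)\Big]_{(x,y)\in\cS^2}.
\end{equation}
\end{theorem}

\begin{proof}
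{\it The finite product.} Given the path of the chain, the batches contribute independently to \eqref{defZ}. Summing over the paths $x=u_0,u_1,\dots,u_t=y$ gives
\[
\tilde\psi(s,t)_{x,y}=\sum\ \prod_{i=1}^tP_{u_{i-1},u_i}\,\tilde\pi(s,t-i)_{u_i,u_i}.
\]
This is \eqref{transient}, because $\tilde Q(s,r)'=P\tilde\pi(s,r)$.

{\it Convergence in distribution.} Let $\rho_n:=\sum_j\sum_{m\ge n}w_j(m)$. The sum $\sum_{m\ge0}V_{1j}(m)$ is at most $L_{1j}+1$ and, being geometric, at most $1/(1-e^{-\alpha})$ if $\alpha>0$. Under either hypothesis, therefore, $\rho_0<\infty$ and $\rho_n\to0$. In particular $\nbE_\pi|\cZ_\infty|\le K\rho_0<\infty$.

Denote the contribution of the $n$ most recent batches by
\[
Z^{(n)}_j(t):=\sum_{m=0}^{n-1}X_{t-m,j}V_{t-m,j}(m).
\]
For $1\le n\le t$, the older batches satisfy
\begin{equation}\label{old}
\nbE_x\big|\tZ(t)-Z^{(n)}(t)\big|\le K\rho_n,\qquad
\nbE_\pi\big|\cZ_\infty-Z^{(n)}(0)\big|\le K\rho_n.
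\end{equation}
Let $f:\nbR^k\times\cS\to[0,1]$ be measurable, and put $\varphi(u):=\nbE_uf(\tZ(n),X_n)$. The Markov property at the times $t-n$ and $-n$ gives
\begin{equation}\label{recent}
\nbE_xf(Z^{(n)}(t),X_t)=\sum_u(P^{t-n})_{x,u}\,\varphi(u),\qquad
\nbE_\pi f(Z^{(n)}(0),X_0)=\sum_u\pi(u)\varphi(u).
\end{equation}
If $f$ is $1$-Lipschitz in its first argument, \eqref{old} and \eqref{recent} yield
\[
\big|\nbE_xf(\tZ(t),X_t)-\nbE_\pi f(\cZ_\infty,\cX_\infty)\big|\le 2K\rho_n+\|P^{t-n}-\one\pi\|.
\]
With $n=\lfloor t/2\rfloor$ the right-hand side tends to $0$ by \eqref{ergodic}. This proves the convergence in distribution.

{\it The infinite product.} Put $\theta:=2K\max_j|s_j|$. The service times are independent and $e^{\theta v}\le1+(e^\theta-1)v$ on $[0,1]$, so for all $t$
\[
\nbE_x\big|e^{\langle s,\tZ(t)\rangle}\big|^2
\le\prod_{j=1}^k\prod_{m=0}^{t-1}\nbE\big(e^{\theta V_{1j}(m)}\big)
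\le\prod_{j=1}^k\prod_{m=0}^{t-1}\big[1+(e^\theta-1)w_j(m)\big]
\le e^{(e^\theta-1)\rho_0}.
\]
Thus the rvs $e^{\langle s,\tZ(t)\rangle}\nbu_{[X_t=y]}$ are bounded in $L^2$. As a continuous function of $(\tZ(t),X_t)$, they converge in distribution to $e^{\langle s,\cZ_\infty\rangle}\nbu_{[\cX_\infty=y]}$. Hence their expectations converge to the $(x,y)$ entry of the right-hand side of \eqref{limit}. By \eqref{transient} these expectations are the entries of the transposed partial products, so the product converges and \eqref{limit} holds.
\end{proof}

The case of finite means and real $s$ is \cite[Theorem 17]{RW18}. The proof shows in addition that the limiting distribution does not depend on $x$. With finite means it also gives convergence in total variation, with an explicit bound.

\begin{cor}
Let $\tau=1$ a.s.\ and $\nbE(L_j)<\infty$ for all $j$. For all $x\in\cS$, all integers $1\le n\le t$ and all Borel sets $A\subset\nbR^k\times\cS$,
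\[
\big|\nbP_x((\tZ(t),X_t)\in A)-\nbP_\pi((\cZ_\infty,\cX_\infty)\in A)\big|
\le2\sum_{j=1}^k\sum_{m\ge n}\nbP(L_j>m)+\|P^{t-n}-\one\pi\|.
\]
\end{cor}

\begin{proof}
Each of the two differences in \eqref{old} is nonzero with probability at most $\sum_j\sum_{m\ge n}\nbP(L_j>m)$. Now apply \eqref{recent} with $f=\nbu_A$.
\end{proof}

\begin{example}
Neither the restriction to integer times nor the assumption of finite means at $\alpha=0$ can simply be dropped. Take $k=K=1$ and independent batches, uniform on $\{0,1\}$. If $L_1=1/2$, then $\tZ(t)$ vanishes for $t\in\nbN+1/2$ and is at least $e^{-\alpha/2}$ with probability $1/2$ at positive integers, so there is no limit along real times. If $\alpha=0$ and $\nbE(L_1)=\infty$, then $\tZ(t)$ is a sum of independent Bernoulli rvs with parameters $\nbP(L_1>m)/2$, $0\le m<t$. These parameters have an infinite sum, so $\tZ(t)\to\infty$ in probability.
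\end{example}

\section{The first and second moments}\label{sec:moments}

\subsection{A general formula}

We return to a general $\tau$ and to real $t\ge0$. The matrix moments of \cite{RW18} are
\[
M_j(t):=\Big[\nbE_x\big(\tZ_j(t)\nbu_{[X_{N_t}=y]}\big)\Big]_{(x,y)\in\cS^2},\qquad
M_{jj'}(t):=\Big[\nbE_x\big(\tZ_j(t)\tZ_{j'}(t)\nbu_{[X_{N_t}=y]}\big)\Big]_{(x,y)\in\cS^2}.
\]
They are obtained there by differentiating an integral equation for $\tilde\psi$ and solving the resulting systems of renewal equations. One can instead sum over the batches, which gives a matrix version of the recursion of \cite{W16} (see also \cite[Section 2]{RW17}). Let $\Delta_j:=\mathrm{diag}[x_j,\ x\in\cS]$, $w_{jj'}(r):=\nbE(V_{1j}(r)V_{1j'}(r))$, $M_0(r):=\nbE(P^{N_r})$, and
\begin{equation}\label{defg}
\begin{aligned}
g_j(r)&:=w_j(r)\Delta_jM_0(r),\\
g_{jj'}(r)&:=w_{jj'}(r)\Delta_j\Delta_{j'}M_0(r)+w_j(r)\Delta_jM_{j'}(r)+w_{j'}(r)\Delta_{j'}M_j(r).
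\end{aligned}
\end{equation}
Below, the subscript $a$ stands for either $j$ or $jj'$, with $j,j'\in\{1,\dots,k\}$.

\begin{prop}\label{propsum}
For all $t\ge0$,
\begin{equation}\label{sum}
M_a(t)=\sum_{i=1}^\infty P^i\,\nbE\big(g_a(t-T_i)\nbu_{[T_i\le t]}\big).
\end{equation}
\end{prop}

\begin{proof}
Put $\xi_{ij}:=X_{ij}V_{ij}(t-T_i)$ if $T_i\le t$ and $\xi_{ij}:=0$ otherwise, and let $R_{ij}:=\sum_{l>i}\xi_{lj}$. Then
\[
\tZ_j(t)=\sum_{i\ge1}\xi_{ij},\qquad
\tZ_j(t)\tZ_{j'}(t)=\sum_{i\ge1}\big(\xi_{ij}\xi_{ij'}+\xi_{ij}R_{ij'}+\xi_{ij'}R_{ij}\big).
\]
Condition on $X_i=u$ and $T_i=t-r$, where $r\ge0$. The pair $((R_{ij})_j,X_{N_t})$ is then independent of $(L_{ij})_j$ and has the law of $(\tZ(r),X_{N_r})$ under $\nbP_u$. So the $i$th summand, multiplied by $\nbu_{[X_{N_t}=y]}$, has conditional expectation $g_a(r)_{u,y}$. Since $X_i$ is independent of $T_i$ and $\nbP_x(X_i=u)=(P^i)_{x,u}$, summing these nonnegative terms gives \eqref{sum}.
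\end{proof}

\subsection{Exponential service times}

Let $L_j\sim\cE(\mu_j)$ with $0<\mu_j<\infty$. By lack of memory, $w_j(r)=c_je^{-\mu_jr}$ and $w_{jj'}(r)=c_{jj'}e^{-\mu_{jj'}r}$, where
\[
c_j:=\frac{\mu_j}{\mu_j+\alpha},\qquad
(c_{jj'},\mu_{jj'}):=\begin{cases}(c_jc_{j'},\ \mu_j+\mu_{j'}),&j\ne j',\\ (\mu_j/(\mu_j+2\alpha),\ \mu_j),&j=j'.\end{cases}
\]
For $h>0$ we have $\cL^\tau(h)<1$, so we may define
\[
B(h):=\frac{1-\cL^\tau(h)}{h}\big(I-\cL^\tau(h)P\big)^{-1},\qquad
C(h):=\cL^\tau(h)P\big(I-\cL^\tau(h)P\big)^{-1}.
\]
We use the scalar key renewal theorem \cite[Section XI.1]{F71} in the following form. If $\tau$ is non-lattice and $g$ is c\`adl\`ag with $g(r)=O(e^{-\varepsilon r})$ for some $\varepsilon>0$, hence directly Riemann integrable, then
\[
\sum_{i\ge1}\nbE\big(g(t-T_i)\nbu_{[T_i\le t]}\big)\longrightarrow\frac1{\nbE(\tau)}\int_0^\infty g(r)\,dr,\qquad t\to\infty,
\]
with the convention $1/\infty=0$.

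\begin{theorem}\label{expo}
Let $\tau$ be non-lattice and $L_j\sim\cE(\mu_j)$ for all $j$. As $t\to\infty$,
\begin{align}
M_j(t)&\longrightarrow\frac{c_j}{\nbE(\tau)}\,\one\pi\,\Delta_jB(\mu_j),\label{first}\\
M_{jj'}(t)&\longrightarrow\frac{1}{\nbE(\tau)}\,\one\pi\Big\{c_{jj'}\Delta_j\Delta_{j'}B(\mu_{jj'})\nonumber\\
&\qquad\qquad+c_jc_{j'}\big[\Delta_jC(\mu_j)\Delta_{j'}+\Delta_{j'}C(\mu_{j'})\Delta_j\big]B(\mu_j+\mu_{j'})\Big\}.\label{second}
\end{align}
If $X_{N_t}$ is replaced by $X_{N_t+1}$ in the definition of the moments, both limits are multiplied on the right by $P$.
\end{theorem}

\begin{proof}
We have $\|M_0(r)\|=1$ and $\|M_j(r)\|\le K\nbE(N_r)=O(1+r)$. Both $M_0$ and $M_j$ are c\`adl\`ag by dominated convergence. So $g_a$ is c\`adl\`ag and decays exponentially.

Since $(P-\one\pi)^i=P^i-\one\pi\to0$, the matrix $P-\one\pi$ has spectral radius less than $1$, and $\sum_i\|P^i-\one\pi\|<\infty$. By dominated convergence, replacing $P^i$ by $\one\pi$ in \eqref{sum} causes an error that tends to $0$ as $t\to\infty$. The key renewal theorem, applied to each entry, now gives
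\[
M_a(t)\longrightarrow\frac1{\nbE(\tau)}\,\one\pi\int_0^\infty g_a(r)\,dr.
\]
To compute the integral, note that $\int_0^\infty e^{-hr}\nbP(N_r=n)\,dr=\cL^\tau(h)^n(1-\cL^\tau(h))/h$. This gives the first identity below. The second follows from the first, \eqref{sum} and $\sum_{i\ge1}\cL^\tau(h)^iP^i=C(h)$:
\[
\int_0^\infty e^{-hr}M_0(r)\,dr=B(h),\qquad
\int_0^\infty e^{-hr}M_j(r)\,dr=c_j\,C(h)\Delta_jB(h+\mu_j).
\]
Integrating \eqref{defg} with these identities yields \eqref{first} and \eqref{second}. Finally, by conditioning on the arrival and service times and using the Markov property, the moments taken jointly with $X_{N_t+1}$ equal $M_a(t)P$.
\end{proof}

If $L_j=0$, the moments involving $\tZ_j$ vanish, in agreement with the limit $\mu_j\to\infty$ of \eqref{first} and \eqref{second}.

The expressions in \cite[Theorems 10 and 11]{RW18} are the right-hand sides of \eqref{first} and \eqref{second} multiplied on the right by $P$. Theorem \ref{expo} thus proves them for the state $X_{N_t+1}$. For the state $X_{N_t}$, for which they are stated in the arXiv version, they do not hold in general. The extra factor enters in equations (16) and (17) there, where $\tilde\pi P$ is differentiated in place of $\tilde Q'=P\tilde\pi$. Since $P\one=\one$, the row sums, which are the limiting moments of $\tZ(t)$ alone, are unaffected.

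\begin{example}
Take the first numerical setting of \cite[Section 4.1]{RW18}: $k=K=1$, $\alpha=0.1$, $\mu_1=1$, $\tau\sim\cE(10)$ and $P=\left(\begin{smallmatrix}0.25&0.75\\0.5&0.5\end{smallmatrix}\right)$. Each limiting matrix has two equal rows, shown below. The last line is the average of the four simulated rows reported in \cite{RW18}.
\begin{center}
\begin{tabular}{|l|c|c|}
\hline
 & $M_1$ & $M_{11}$\\
\hline
Limits \eqref{first} and \eqref{second} & $(2.02,\ 3.43)$ & $(11.98,\ 22.40)$\\
The same multiplied by $P$, as in \cite{RW18} & $(2.22,\ 3.23)$ & $(14.20,\ 20.19)$\\
Simulations of \cite{RW18} & $(2.03,\ 3.36)$ & $(12.52,\ 22.22)$\\
\hline
\end{tabular}
\end{center}
\end{example}

\subsection{Exponential interarrival times}

For Poisson arrivals and arbitrary service times, the series \eqref{sum} can be summed at every finite time.

\begin{cor}
If $\tau\sim\cE(\lambda)$, then $M_0(t)=e^{\lambda t(P-I)}$ and
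\[
M_a(t)=\lambda\int_0^te^{\lambda(t-v)(P-I)}P\,g_a(v)\,dv,\qquad t\ge0.
\]
\end{cor}

\begin{proof}
The first formula holds because $N_t$ is Poisson with mean $\lambda t$. For the second, insert the Erlang density of $T_i$ in \eqref{sum} and use
\[
\sum_{i\ge1}P^i\,\frac{\lambda^iu^{i-1}e^{-\lambda u}}{(i-1)!}=\lambda e^{\lambda u(P-I)}P.\qedhere
\]
\end{proof}

In view of \eqref{defg}, these are the formulas of \cite[Theorems 14 and 15]{RW18} with the same correction: the factor $P$ stands to the left of the matrices $\Delta_j$ and $\Delta_{j'}$ rather than to their right.

\end{document}
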